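# Asynchronous Stochastic Resource Allocation at the Minimax Rate for Every Worker and for the Dual Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study stochastic resource allocation among $n$ asynchronous workers and a server. Li, Yemini and Wai proved that, if all workers update equally often and delays are bounded, the total squared error for a regularized problem is $O(n/t)$ at time $t$. We strengthen this in two steps. First, we prove an $O(1/t)$ rate for arbitrary unknown speeds. The primal bound does not depend on the regularization and covers the original problem. Second, we determine the minimax rate of each worker's decision and of the dual variable, allowing delays that grow linearly in time. If the computation times are $h_1\ge\dots\ge h_n$, the optimal dual mean squared error for large $t$ has order $h_\star/t$, where $h_\star=\big(\frac1n\sum_j\sqrt{h_j/\log(ej)}\big)^2$. The upper and lower bounds agree up to factors depending on the local dimension and the condition numbers.

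**Index Terms**—Resource allocation, asynchronous algorithms, stragglers, minimax rates.

## I. Introduction

A server coordinates $n$ workers that share $m$ resources. Together they must solve
$$\min_{\theta_i\in\mathcal C_i\subset\mathbb R^d}\ \sum_{i=1}^n f_i(\theta_i)\quad\text{s.t.}\quad g(\bar\theta)\le0,\qquad \bar\theta:=\frac1n\sum_{i=1}^n\theta_i. \tag{1}$$
The server knows $g:\mathbb R^d\to\mathbb R^m$. Worker $i$ knows $\mathcal C_i$ and can sample gradients of $f_i(\theta)=\mathbb E[\ell_i(\theta;Z_i)]$. Such problems arise in congestion control [2] and demand response [3].

Koshal et al. [4] solved the deterministic problem by a regularized primal-dual method. Asynchronous primal-dual and dual methods appear in [5], [6]. The closest work is that of Li, Yemini and Wai [1], whose Asyn-PD algorithm combines asynchrony with sampled gradients. Their Theorem III.1 assumes that delays are at most $\bar\tau$, and that each node updates exactly $\nu$ times in every $B$ iterations. It gives
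$$\mathbb E\Big[\sum_i\|\theta_i^t-\theta_i^\star\|^2+\|\lambda^t-\lambda^\star\|^2\Big]=O\Big(\frac{nB}{\nu t}\Big) \tag{2}$$
for the saddle point of a Lagrangian with dual regularization $\upsilon>0$. The hidden constant grows like $\upsilon^{-2}$, and the assumption of equal frequencies excludes persistent stragglers.

Without asynchrony, $O(1/t)$ rates are known for unregularized constraints [7]. For asynchronous minimization of a sum of heterogeneous functions, the optimal stochastic term is governed by the arithmetic mean $\bar h$ of the computation times [8]–[10], even under similarity assumptions [11]. Those results concern the whole solution. In (1), however, each worker needs only its own decision, and the server needs only the multiplier. We therefore ask:

> *How accurately can each worker and the server learn their own variables, and how much do stragglers affect this?*

Our contributions are as follows.

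- **Total error.** A modification of Asyn-PD converges at rate $O(1/t)$ for arbitrary speeds and every $\upsilon\ge0$ (Theorem III.1).
- **Individual errors.** A second algorithm controls each summand of (2) separately (Theorem III.2, our main result). In the setting of [1], it improves the guarantee for each worker by a factor $n$, and for the dual variable by a factor $n\log n$. For unequal speeds, the other workers enter the leading term through $h_\star$. This is always $O(\bar h/\log(en))$ and can be $O(\bar h/n)$.
- **Optimality.** Matching lower bounds hold for every speed profile and every algorithm (Theorem IV.1).

Logarithmic gains of this kind are known in nonsmooth functional estimation [12], [13], and our lower bound uses the moment-matching priors of those papers. For $n$ coins tossed $N$ times each, Vinayak et al. [14] obtained the rates $1/N$ and $(N\log n)^{-1/2}$ for learning the distribution of the biases. Unequal numbers of trials are treated in [15] for smooth distributions.

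Our upper bound must instead reduce the bias of a constrained minimizer of an unknown function, from gradient samples and before a deadline. Asi et al. [16] reduce this bias through rare long runs, which a deadline forbids. Our estimator combines deconvolution kernels [17], the Poisson estimator [18] and a random level [19]. Its signed weights resemble probabilistic error cancellation [20].

**Notations.** $\mathcal P$ denotes Euclidean projection, $\psi^*$ the convex conjugate of $\psi$, and $\|V\|_{L_2}=(\mathbb E\|V\|^2)^{1/2}$. The columns of $\nabla g$ are the gradients $\nabla g_j$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## II. Problem Statement and Algorithm Design

### A. Preliminaries on Prices

Let $\upsilon\ge0$ and let $\Lambda\subset\mathbb R_+^m$ be compact and convex. We seek a saddle point $(\theta^\star,\lambda^\star)$ on $\prod_i\mathcal C_i\times\Lambda$ of
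$$\mathcal L(\theta,\lambda)=\sum_i f_i(\theta_i)+\lambda^\top g(\bar\theta)-\tfrac\upsilon2\|\lambda\|^2 .$$
If $\upsilon=0$ and $\Lambda$ contains a Lagrange multiplier of (1), then $\theta^\star$ solves (1) exactly. Define
$$H(y)=\frac1n\max_{\lambda\in\Lambda}\Big\{\lambda^\top g(y)-\frac\upsilon2\|\lambda\|^2\Big\},$$
and let $\lambda(y)$ be a measurable choice of maximizer. For $\upsilon>0$ it equals $\mathcal P_\Lambda[g(y)/\upsilon]$.

The responses to a *price* $p\in\mathbb R^d$ are
$$x_i(p)=\arg\min_{x\in\mathcal C_i}\{f_i(x)+\langle p,x\rangle\},\qquad X(p)=\frac1n\sum_ix_i(p).$$
With $p^\star=\frac1n\nabla g(\bar\theta^\star)\lambda^\star$, the saddle point conditions give $\theta_i^\star=x_i(p^\star)$ and $p^\star\in\partial H(\bar\theta^\star)$. Set $f_i=+\infty$ outside $\mathcal C_i$. Then $p^\star$ minimizes
$$\Psi(p)=H^*(p)+\frac1n\sum_if_i^*(-p).$$
For $\mu$-strongly convex $f_i$, each $x_i$ is $1/\mu$-Lipschitz, and the second term of $\Psi$ has gradient $-X$.

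As in [1], there is a common time index, and the server's computations take no time. A worker evaluates one sampled gradient between consecutive activations, using a fresh sample. Activation times and delays are unknown. We take them to be deterministic, which by conditioning also covers schedules independent of all other randomness. The server knows the initial points $\theta_i^0\in\mathcal C_i$.

### B. Averaged-Price Algorithm

Put $S_l=l(l+1)/2$ and $\Pi_0=0$. Let $b_i^l$ be the newest copy of $\theta_i$ held by the server at iteration $l$, and let $\bar b^l$ be the mean of these copies.

**Algorithm 1 (Avg-PD).**

*Server, at iteration $l=1,2,\dots$.* Compute $\lambda_l=\lambda(\bar b^l)$ and $p_l=\frac1n\nabla g(\bar b^l)\lambda_l$. Broadcast $l$ and $\Pi_l=\Pi_{l-1}+l\,p_l$. The dual iterate is $\lambda^t=S_t^{-1}\sum_{l\le t}l\lambda_l$.

*Worker $i$, when activated.* Let $l$ be the index used in its last update (initially $0$), and let $l'$ be the newest index received. If $l'>l$, compute and upload
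$$\theta_i\leftarrow\mathcal P_{\mathcal C_i}\Big[\theta_i-\frac{(S_{l'}-S_l)\nabla\ell_i(\theta_i;Z_i)+\Pi_{l'}-\Pi_l}{\mu S_{l'}}\Big].$$

Every worker thus applies every price once, with the same weight, whatever its speed. The method combines delayed subgradient steps [21], linear weights [22], running sums [23] and steps scaled by computation time [10].

### C. Rank-Corrected Algorithm

Averaging the workers' estimates reduces their variance but not their bias. The second algorithm lowers the bias of the faster workers at the cost of extra variance.

For an integer $J\ge1$, let $\phi_k=\sin\frac{(k+1)\pi}{J+2}$. The Fejér–Korovkin kernel is
$$F_J(s)=\frac{\big|\sum_{k=0}^J\phi_ke^{\mathrm i\pi ks}\big|^2}{\sum_{k=0}^J\phi_k^2}=:\sum_{|k|\le J}\hat F_J(k)e^{\mathrm i\pi ks}.$$
With the constants $\mu,G,P,L,\alpha$ of A1–A3 below, set
$$\kappa=\frac L\mu,\qquad \chi=\max\Big\{1,\frac1{\mu\alpha}\Big\},\qquad\gamma=\frac1{\alpha\chi},\qquad\eta=\frac1{6\chi},\qquad t_r=(1+\eta)^r .$$

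**Query$(x;N,J)$.**

1. Let $y$ be the mean of $N$ sampled gradients at $x$. Put $R=G\sqrt{J/N}$, and draw $v$ uniformly from $y+[-R,R]^d$.
2. Draw $k$ uniformly from $\{-J,\dots,J\}^d$ and put $\omega=\pi k/R$. Draw $M\sim\mathrm{Poisson}(N)$ and fresh sampled gradients $Y_1,\dots,Y_M$ at $x$.
3. Return $v$ and the signed weight
$$w=(2J+1)^d\prod_{j=1}^d\hat F_J(k_j)\cdot\operatorname{Re}\Big[e^{\mathrm i\langle\omega,v\rangle}\prod_{l=1}^M\Big(1-\frac{\mathrm i\langle\omega,Y_l\rangle}N\Big)\Big].$$

**Algorithm 2 (Rank-PD, worker $i$).** On receiving a newer price $p$, abandon the current job and run jobs of sizes $N=1,2,4,\dots$ in turn. A job has four steps.

1. Starting from $\theta_i^0$, take $N$ projected stochastic gradient steps on $f_i+\langle p,\cdot\rangle$, the $k$th with step size $1/(\mu k)$. Call the result $u$.
2. Draw a level $A$ with $\Pr(A=a)=2^{-a}$ for $a\ge1$.
3. Set $x=u$. For $q=A,A-1,\dots,1$, compute
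$$(v_q,w_q)=\mathrm{Query}\big(x;\lceil N/q^2\rceil,\lceil A/q^2\rceil\big),\qquad x\leftarrow\mathcal P_{\mathcal C_i}\big[x-\tfrac\mu{L^2}(v_q+p)\big].$$
4. Report $(N,u,A,\xi)$ with the index of the price, where $\xi=2^Aw_1\cdots w_A\,(x-u)$.

The Poisson counts are drawn in advance. If $A>N$, or if the counts total more than $7N$, the worker skips step 3 and sets $\xi=0$. For $A\le N$ we have $\sum_q\lceil N/q^2\rceil\le3N$, so a job uses at most $11N$ gradients. We pad it to exactly $11N$, which makes completion times deterministic.

**Algorithm 3 (Rank-PD, server).** Start with $p_0=0$. Broadcast $p_r$ at time $t_r$. At time $t_{r+1}$, proceed without waiting for any worker.

1. Take from each worker its largest received job for $p_r$, of size $N_i$. Put $N_i=0$ if there is none.
2. Rank the workers by increasing $N_i$, breaking ties by index. If worker $i$ has rank $j$, set
$$a_i=\Big\lfloor\frac{\min\{\log j,N_i\}}{100d}\Big\rfloor,\qquad\hat x_i=u_i+\mathbb 1(A_i=a_i)\,\xi_i .$$
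If $N_i=0$, set $\hat x_i=\theta_i^0$.
3. With $\hat X_r=\frac1n\sum_i\hat x_i$, compute
$$p_{r+1}=\arg\min_{\|p\|\le P}\Big\{H^*(p)-\langle\hat X_r,p\rangle+\frac{\|p-p_r\|^2}{2\gamma}\Big\}. \tag{3}$$

For $t\in[t_{r+1},t_{r+2})$, the server outputs $p^t=p_r$ and $\lambda^t=\lambda(\hat X_r)$. The decision $\theta_i^t$ is the point $u$ of the largest job for $p_r$ that worker $i$ finished by time $t_{r+1}$, or $\theta_i^0$ if there is none.

## III. Convergence Analysis

We begin with the assumptions on the problem. Theorem III.1 uses only the first of these.

**A1.** Each $\mathcal C_i$ is compact and convex, and $f_i$ is differentiable and $\mu$-strongly convex on it. Sampled gradients are unbiased, with $\mathbb E\|\nabla\ell_i(x;Z_i)\|^2\le G^2$ on $\mathcal C_i$. Each $g_j$ is convex and differentiable, and $\|\frac1n\nabla g(\bar\theta)\lambda\|\le P$ on $\prod_i\mathcal C_i\times\Lambda$.

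Strong monotonicity of $\nabla f_i$ then gives $\operatorname{diam}\mathcal C_i\le2G/\mu$.

**A2.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathcal C_i$, where $L\ge\mu$.

**A3.** There is $\alpha>0$ such that $\Psi(p)-\Psi(p^\star)\ge\frac\alpha2\|p-p^\star\|^2$ whenever $\|p\|\le P$.

Without a condition like A3, the optimal price need not be unique. The next lemma verifies it for regularized problems and for a class of unregularized ones.

**Lemma 1.** Assume A1 and A2.

(i) Let $\upsilon>0$ and $\|\lambda\|\le D_\Lambda$ on $\Lambda$. Suppose that $\nabla g$ is bounded by $M_g$ and is $L_g$-Lipschitz on the ball of radius $r_0$ around $\bar\theta^\star$. Then A3 holds with
$$\frac1\alpha=\max\Big\{\frac{M_g^2/\upsilon+D_\Lambda L_g}n,\frac{2P}{r_0}\Big\}.$$
Moreover,
$$\Gamma:=\sup_{y\ne\bar\theta^\star}\frac{\|\lambda(y)-\lambda^\star\|}{\|y-\bar\theta^\star\|}\le\max\Big\{\frac{M_g}\upsilon,\frac{2D_\Lambda}{r_0}\Big\}.$$

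(ii) Let $\upsilon\ge0$. Suppose that, for a fraction $\varphi>0$ of the workers, $\mathcal C_i$ contains the ball of radius $r_0$ around $\theta_i^\star$. Then A3 holds with $\alpha=\varphi/\max\{L,2P/r_0\}$.

We use two alternative assumptions on the schedule.

**A4.** For some integers $h_i\ge1$ and $\tau_i\ge0$, worker $i$ is activated at least once in every $h_i$ iterations, and messages on its link take at most $\tau_i$ iterations.

**A5.** There are $h_i\ge1$ and $T_i\in[1,\infty]$ such that, for all $t\ge T_i$:

- messages sent on link $i$ by time $t$ arrive by time $(1+\eta/4)t$;
- worker $i$ starts and finishes at least $\eta t/(4h_i)-2$ gradient evaluations within $[t,(1+\eta/4)t]$.

A4 implies A5 with $T_i=\max\{1,4\tau_i/\eta\}$. A5 also permits delays and stalls proportional to $t$, and $T_i=\infty$ permits a crashed worker.

**Theorem III.1.** Under A1 and A4, for every $\upsilon\ge0$ and integer $t\ge1$, Avg-PD satisfies
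$$\mathbb E\Big[\sum_i\|\theta_i^t-\theta_i^\star\|^2+\frac{2\upsilon}\mu\|\lambda^t-\lambda^\star\|^2\Big]\le\frac{36(G+P)^2}{\mu^2t}\sum_i(h_i+2\tau_i+1).$$

For the main result, sort $\mathbf N\in[0,\infty)^n$ as $N_{(1)}\le\dots\le N_{(n)}$ and define
$$\rho(\mathbf N)=\frac G{\mu n}\sum_{j=1}^n\Big[\frac1{\sqrt{(1+N_{(j)})\log(ej)}}+\frac1{1+N_{(j)}}\Big].$$
Put
$$\rho_t=\rho\Big(\frac t{h_1},\dots,\frac t{h_n}\Big),\qquad s_i(t)=\frac G{\mu\sqrt{1+t/h_i}},\qquad\delta_t=\frac G{\mu n}\sum_i\min\Big\{1,\frac{T_i}t\Big\}^2 .$$

**Theorem III.2.** Assume A1–A3 and A5, and let $\mathcal E_t=d\kappa^4(\chi\rho_t+\delta_t)+\alpha P/t^2$. For every $t\ge2$, Rank-PD satisfies
$$\begin{aligned}
\|p^t-p^\star\|_{L_2}&\le C\mathcal E_t/\alpha,\\
\|\lambda^t-\lambda^\star\|_{L_2}&\le C\Gamma\chi\,\mathcal E_t&&\text{if }\upsilon>0,\\
\|\theta_i^t-\theta_i^\star\|_{L_2}&\le C\sqrt\chi\,s_i(t)+C\mathcal E_t/(\mu\alpha)&&\text{if }t\ge2T_i .
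\end{aligned}$$

*Comparison with [1].* The assumptions of [1] imply A1, A2 and A4. In Theorem III.1, the factor $\upsilon^{-2}$ disappears from the primal error and becomes $\upsilon^{-1}$ in the dual error.

Those assumptions also imply A5, with $h_i=2B/\nu$ and $T_i=4\max\{B,\bar\tau\}/\eta$. For A3 we use Lemma 1(i). This needs the smoothness of $g$ on a ball around $\bar\theta^\star$, whereas [1] states it on the convex hull of the sets $\mathcal C_i$. With the other problem constants fixed, $P$ and $1/\alpha$ have order $1/n$, and $\chi$ and $\Gamma$ are bounded. Once $t$ exceeds a fixed multiple of $(B+\bar\tau)^{4/3}\log(en)$, Theorem III.2 yields
$$\max_i\mathbb E\|\theta_i^t-\theta_i^\star\|^2=O\Big(\frac B{\nu t}\Big),\qquad\mathbb E\|\lambda^t-\lambda^\star\|^2=O\Big(\frac B{\nu t\log(en)}\Big).$$
The bound (2) gives $O(nB/(\nu t))$ for each of these quantities.

*Stragglers.* We have $\rho_t\le\frac G\mu(\sqrt{h_\star/t}+\bar h/t)$. Delays enter $\mathcal E_t$ only through $\delta_t$, which is $O(t^{-2})$ when all $T_i$ are finite. For example, let $h_1=n^2$ and $h_j=1$ for $j>1$. The maximum computation time is $n^2$ and the mean is about $n$, but $h_\star=O(1)$. The server and the fast workers keep mean squared error $O(1/t)$.

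### A. Proof Outline

The lemmas are proved in the appendices. The first accounts for the prices that a single worker has applied.

**Lemma 2.** Under A1 and A4, with $B_i=h_i+2\tau_i+1$, Avg-PD satisfies
$$\frac{\mu S_t}2\mathbb E\|\theta_i^t-\theta_i^\star\|^2+\sum_{l\le t}l\,\mathbb E\langle p_l-p^\star,b_i^l-\theta_i^\star\rangle\le\frac{9(G+P)^2B_it}\mu .$$

**Proof of Theorem III.1.** Convexity of the $g_j$, followed by the optimality conditions for $\lambda_l$ and $\lambda^\star$, gives
$$\sum_i\langle p_l-p^\star,b_i^l-\theta_i^\star\rangle\ge\langle\lambda_l-\lambda^\star,g(\bar b^l)-g(\bar\theta^\star)\rangle\ge\upsilon\|\lambda_l-\lambda^\star\|^2 .$$
Sum Lemma 2 over $i$, apply Jensen's inequality to $\lambda^t$, and divide by $\mu S_t/2\ge\mu t^2/4$. ∎

For Rank-PD, the key fact is that level $a$ reduces the bias bound by a factor $\sqrt a$, while the variance bound grows by a factor $e^{O(da)}$.

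**Lemma 3.** Assume A1 and A2. Consider a job of size $N$ at a fixed price $p$, and put $\sigma=G/(\mu\sqrt N)$. Then $\|u-x_i(p)\|_{L_2}\le2\sigma$. For every integer $1\le a\le N/(100d)$, the vector $\hat x=u+\mathbb 1(A=a)\xi$ satisfies
$$\|\mathbb E\hat x-x_i(p)\|\le\frac{C\sqrt d\,\kappa^4\sigma}{\sqrt a},\qquad\mathbb E\|\hat x-x_i(p)\|^2\le C\sigma^2e^{48da}.$$

Choosing the level by rank keeps the total variance under control.

**Lemma 4.** Under A1 and A2, if $\mathbf N$ lists the job sizes used for $p_r$, then
$$e_r:=\|\hat X_r-X(p_r)\|_{L_2}\le Cd\kappa^4\rho(\mathbf N).$$

**Proof of Theorem III.2.** By the rearrangement inequality, the sum defining $\rho$ is the maximum over all assignments of ranks to workers. Each summand is at most $2$. Hence, if $\epsilon\in(0,1]$ and $1+N_i'\ge\epsilon(1+N_i)$ for all $i$ outside a set $I$, then
$$\rho(\mathbf N')\le\frac{\rho(\mathbf N)}\epsilon+\frac{2G|I|}{\mu n}. \tag{4}$$
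In particular, $\rho_{t'}\le(t/t')\rho_t$ for $t'\le t$.

*Job sizes.* Suppose $T_i\le t_r$. Since $(1+\eta/4)^3\le1+\eta$, we can apply A5 to the broadcast, the computation and the upload in turn. At least $\eta t_r/(4h_i)-2$ evaluations for $p_r$ therefore finish early enough to be reported. By the doubling rule, their number is at most $44N_i+10$. Consequently,
$$1+N_i\ge\frac\eta{176}\Big(1+\frac{t_r}{h_i}\Big). \tag{5}$$
Lemma 4 and (4) now give
$$e_r\le Cd\kappa^4\Big(\chi\rho_{t_r}+\frac G{\mu n}\#\{i:T_i>t_r\}\Big). \tag{6}$$

*Price recursion.* Let $p^+$ be the result of (3) with $X(p_r)$ in place of $\hat X_r$. This is a proximal gradient step on $\Psi$, whose smooth part has a $1/\mu$-Lipschitz gradient. Since $\gamma\le\mu$, the standard inequality [24, Lemma 2.3] reads
$$2\gamma\big(\Psi(p^+)-\Psi(p^\star)\big)\le\|p_r-p^\star\|^2-\|p^+-p^\star\|^2 .$$
By A3, the distance to $p^\star$ contracts by the factor $(1+1/\chi)^{-1/2}\le(1+\eta)^{-2}$. The minimizer in (3) is $\gamma$-Lipschitz in $\hat X_r$, so
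$$\|p_{r+1}-p^\star\|_{L_2}\le(1+\eta)^{-2}\|p_r-p^\star\|_{L_2}+\gamma e_r .$$
Unrolling this recursion yields
$$\|p_r-p^\star\|_{L_2}\le\frac P{t_r^2}+\gamma\sum_{l<r}\frac{t_{l+1}^2}{t_r^2}e_l .$$
Summing geometric series gives
$$\sum_{l<r}\frac{t_{l+1}^2}{t_r^2}\rho_{t_l}\le C\chi\rho_{t_r},\qquad\sum_{l<r:\,t_l<T_i}\frac{t_{l+1}^2}{t_r^2}\le C\chi\min\Big\{1,\frac{T_i}{t_r}\Big\}^2 .$$
With (6) and $\gamma\chi=1/\alpha$, we conclude that $\|p_r-p^\star\|_{L_2}\le C\mathcal E_{t_r}/\alpha$.

*Outputs.* For $t\in[t_{r+1},t_{r+2})$ we have $t_r\ge t/2$, and hence $\mathcal E_{t_r}\le4\mathcal E_t$. This proves the price bound. The dual bound follows from the definition of $\Gamma$ and
$$\|\hat X_r-\bar\theta^\star\|_{L_2}\le e_r+\|p_r-p^\star\|_{L_2}/\mu\le C\chi\mathcal E_t .$$
Finally, let $t\ge2T_i$. Lemma 3 and (5) give $\|\theta_i^t-x_i(p_r)\|_{L_2}\le C\sqrt\chi\,s_i(t)$; if no job was finished, we use the diameter bound in place of Lemma 3. Adding $\|x_i(p_r)-\theta_i^\star\|\le\|p_r-p^\star\|/\mu$ proves the last bound. ∎

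## IV. Lower Bound

**Resource Allocation Problem.** The rates above cannot be improved even for quadratic costs on intervals, the type of problem simulated in [1]. Fix $\upsilon>0$, take $d=m=1$ and $D=G/(2\mu)$, and let
$$\mathcal C_i=[0,D],\qquad\ell_i(\theta;Z_i)=\tfrac\mu2(\theta-Z_i)^2,\qquad g(y)=y-y_0,\qquad\Lambda=[0,D/\upsilon].$$
Here $Z_i\in\{-D,D\}$ has unknown mean $z_i$, and the budget $y_0\in[0,D]$ is known. These instances have bounded sampled gradients. They satisfy A1–A3 with $L=\mu$, $\alpha=n\upsilon$, $P=D/\alpha$ and $\Gamma\le1/\upsilon$. Padding with zeros embeds them in any dimension.

**Theorem IV.1.** Consider any algorithm, possibly centralized, adaptive and randomized, that uses at most $N_i$ gradients from worker $i$. Let $s_i=G/(\mu\sqrt{1+N_i})$. With suprema over the instances above, its outputs satisfy
$$\sup\|\hat p-p^\star\|_{L_2}\ge\frac{c\rho(\mathbf N)}{\alpha\chi},\qquad\sup\|\hat\lambda-\lambda^\star\|_{L_2}\ge\frac{c\rho(\mathbf N)}{\upsilon\chi},$$
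$$\sup\|\hat\theta_i-\theta_i^\star\|_{L_2}\ge c\Big(s_i+\frac{\rho(\mathbf N)}{\mu\alpha\chi}\Big)\ \text{ for each }i,\qquad\sup\mathbb E\|\hat\theta-\theta^\star\|^2\ge c\sum_is_i^2 .$$

If worker $i$ needs time $h_i$ per gradient, we may take $N_i=t/h_i$. Once $\delta_t+\alpha P/t^2\le\rho_t$, all three bounds of Theorem III.2 are therefore minimax optimal up to factors depending only on $d,\kappa,\chi$. The primal bound of Theorem III.1 is optimal when $P=O(G)$, $\tau_i=O(h_i)$ and $t\ge\max_ih_i$.

**Proof.** We may assume that $N_1\le\dots\le N_n$ are integers and that the algorithm sees the samples themselves.

*Step 1: indistinguishable priors.* Consider one worker with $N$ samples. For an integer $0\le k\le2(N+1)$, put $a^2=(k+1)/(50(N+1))$. Take two priors for $z$ on $[-aD,aD]$ whose moments agree up to order $k$.

Relative to the uniform law, the signs $\epsilon_l$ of the samples have density $\prod_l(1+\epsilon_lz/D)$. We expand this in the orthonormal products of signs and apply Cauchy–Schwarz. Using $\binom Nl\le(eN/l)^l$, the total variation distance between the two mixtures is at most
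$$\Big(\sum_{l>k}\binom Nla^{2l}\Big)^{1/2}\le\Big(\sum_{l>k}16^{-l}\Big)^{1/2}\le\frac{4^{-k}}3. \tag{7}$$
It is zero if $k\ge N$.

We use the usual testing argument. Suppose two mixtures are within total variation $1/3$. Suppose also that, under each prior, the target lies with probability at least $7/8$ in a corresponding set, and that the two sets are $\delta$ apart. Then under one of the priors, any estimator errs by at least $\delta/2$ with probability at least $1/5$.

*Step 2: local noise.* Take $y_0=D$, so that $\theta_i^\star=(z_i)_+$. Draw the $z_i$ independently and uniformly from $\{0,s_i/15\}$. By (7) with $k=0$, coordinate $i$ has Bayes risk at least $cs_i^2$. This proves the last bound, and gives $\sup\|\hat\theta_i-\theta_i^\star\|_{L_2}\ge cs_i$.

*Step 3: aggregate demand.* Put
$$\beta_j=\min\{\log(ej),1+N_j\},\qquad\varepsilon_j=s_j/\sqrt{\beta_j},\qquad U=\sum_j\varepsilon_j .$$
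Then $U\ge n\rho(\mathbf N)/2$. Also $\varepsilon_j\le U/j$, because $\varepsilon_j$ is non-increasing.

Note that $X(0)=\frac1n\sum_j(z_j)_+$. We construct a budget $y_0$ and two priors, with mixtures within total variation $1/3$, under which respectively
$$X(0)\le y_0\qquad\text{and}\qquad X(0)\ge y_0+cU/n, \tag{8}$$
each with probability at least $7/8$. Means that are not specified are fixed at common values. Let $j_0\ge3$ be an absolute constant, chosen below.

If $\sum_{j\le j_0}\varepsilon_j\ge U/2$, then $s_1\ge U/(2j_0)$. We take $z_1=0$ against $z_1=s_1/15$, and let $y_0$ be the first value of $X(0)$.

Otherwise we use [13, Lemma 1], together with Bernstein's approximation theorem as quoted there. For every even $k\ge2$, there are probability measures $Q_0,Q_1$ on $[-1,1]$ whose moments agree up to order $k$ and which satisfy $\int|s|\,d(Q_1-Q_0)\ge c/k$.

For $j>j_0$, take $k_j=2\lceil\beta_j\rceil$ and the corresponding $a_j$ of Step 1. Draw the variables $z_j/(a_jD)$ independently from the measures $Q_0$ for the first prior, and from the measures $Q_1$ for the second. These priors have three properties.

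- By (7), worker $j$ contributes at most $j^{-2}$ to the total variation. The total is at most $1/j_0$.
- Since $z_+=(z+|z|)/2$, the two means of $X(0)$ differ by
$$\Delta\ge\frac cn\sum_{j>j_0}\frac{a_jD}{k_j}\ge\frac{cU}n,$$
where $c$ does not depend on $j_0$.
- Under either prior,
$$\operatorname{Var}X(0)\le\frac C{n^2}\sum_{j>j_0}\varepsilon_j^2\beta_j^2\le\frac{CU^2}{n^2}\sum_{j>j_0}\frac{\log^2(ej)}{j^2}.$$

For large enough $j_0$, Chebyshev's inequality puts $X(0)$ within $\Delta/3$ of its mean with probability at least $7/8$. Choosing $y_0$ as the first mean plus $\Delta/3$ proves (8).

*Step 4: the equilibrium.* We have $\alpha p^\star=(X(p^\star)-y_0)_+$, and $X(0)-p/\mu\le X(p)\le X(0)$ for $p\ge0$. The two events in (8) therefore imply, respectively,
$$p^\star=0\qquad\text{and}\qquad p^\star\ge\frac{cU}{n(\alpha+1/\mu)} .$$
Since $\alpha+1/\mu\le2\alpha\chi$ and $\lambda^\star=np^\star$, testing proves the first two bounds.

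For the third, fix $z_i=D$ and apply Step 3 to the other workers. Their ranks can only decrease, so their sum $U$ is at least the original $U$ minus $s_i$. On the two events, the values of $\theta_i^\star=(D-p^\star/\mu)_+$ differ by at least $c(U-s_i)/(n(1+\mu\alpha))$. Combining this with Step 2 proves the claim. For $n=1$, Step 2 alone suffices. ∎

## V. Conclusions

Asynchronous resource allocation admits an $O(1/t)$ rate without equal update frequencies or regularization. For fixed dimension and condition numbers, the dual variable has minimax mean squared error of order $h_\star/t$ for large $t$. With equal speeds, $n$ workers thus improve it by a factor of order exactly $\log n$.

We have not determined the optimal dependence on $d,\kappa,\chi$. The corrections in Rank-PD take effect only for extremely large $n$, and their role is to settle the rate. If they are omitted, Minkowski's inequality replaces Lemma 4. The same proof then gives Theorem III.2 with $d\kappa^4$ replaced by $1$ and $\rho_t$ by $\frac1n\sum_is_i(t)$, which keeps the polynomial gains.

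## Appendix I. An Auxiliary Lemma

**Lemma 5.** Under A1, consider Query$(x;N,J)$ with $x\in\mathcal C_i$. Put $\zeta=\nabla f_i(x)$ and $\bar w=\mathbb E[w\mid y,v]$. Then $\bar w\ge0$, $\mathbb E\bar w=1$, and
$$\mathbb E\big[\bar w\|v-\zeta\|\big]\le12G\sqrt{\frac d{NJ}},\qquad\mathbb E[w^2\mid y,v]\le e^{14dJ},\qquad\mathbb E\|v-\zeta\|^2\le\frac{2dG^2J}N .$$

**Proof.** The kernel $F_J$ is nonnegative and $2$-periodic. Its coefficients are real and even, with $\hat F_J(0)=1$ and $|\hat F_J(k)|\le1$. The identity $\phi_{k-1}+\phi_{k+1}=2\phi_k\cos\frac\pi{J+2}$ gives $\hat F_J(1)=\cos\frac\pi{J+2}$. Since $1-\cos\pi s\ge2s^2$ on $[-1,1]$,
$$\frac12\int_{-1}^1s^2F_J(s)\,ds\le\frac{1-\hat F_J(1)}2\le\frac3{J^2}. \tag{9}$$

For i.i.d. integrable complex variables $V_l$ independent of $M$, we have $\mathbb E\prod_{l\le M}V_l=e^{N(\mathbb EV_1-1)}$. Given $\omega$, the Poisson product in $w$ therefore has mean $e^{-\mathrm i\langle\omega,\zeta\rangle}$. Its squared modulus has mean
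$$\exp\big(\mathbb E\langle\omega,Y_1\rangle^2/N\big)\le e^{\pi^2dJ}.$$
As $(2J+1)^{2d}\le e^{4dJ}$, the bound on $w^2$ follows. Averaging over $k$ gives
$$\bar w=\prod_{j=1}^dF_J\Big(\frac{v_j-\zeta_j}R\Big)\ge0 .$$
By periodicity, each factor has conditional mean $1$ given $y$, and the factors are conditionally independent. Thus $\mathbb E[\bar w\mid y]=1$.

Suppose $\|y-\zeta\|\le R/2$. Each coordinate $s$ of $(v-\zeta)/R$ lies in $[-\frac32,\frac32]$, where $|s|\le3\operatorname{dist}(s,2\mathbb Z)$. By (9) and Cauchy–Schwarz,
$$\mathbb E\big[\bar w\|v-\zeta\|\mid y\big]\le6\sqrt d\,R/J .$$
If instead $\|y-\zeta\|>R/2$, then
$$\|v-\zeta\|\le\sqrt dR+\|y-\zeta\|\le6\sqrt d\,\|y-\zeta\|^2/R .$$
Since $\mathbb E\|y-\zeta\|^2\le G^2/N$, the two cases contribute at most
$$6\sqrt d\Big(\frac RJ+\frac{G^2}{NR}\Big)=12G\sqrt{\frac d{NJ}} .$$
Finally, $\mathbb E\|v-\zeta\|^2\le G^2/N+dR^2/3\le2dG^2J/N$. ∎

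## Appendix II. Proof of Lemma 1

For a convex $\psi$ and $y\in\partial\psi(x)$, put
$$\mathcal D_\psi(z)=\psi^*(z)-\psi^*(y)-\langle x,z-y\rangle\ge0 .$$
Use the pair $(x,y)=(\bar\theta^\star,p^\star)$ for $H$, and the pair $(\theta_i^\star,-p^\star)$ for $f_i$. The linear terms cancel, so
$$\Psi(p)-\Psi(p^\star)=\mathcal D_H(p)+\frac1n\sum_i\mathcal D_{f_i}(-p).$$

Suppose $\nabla\psi$ is $L_0$-Lipschitz within distance $r_0$ of $x$, and put $L_1=\max\{L_0,2P/r_0\}$. For $\|z-y\|\le2P$, evaluate the supremum defining $\psi^*(z)$ at $x+(z-y)/L_1$. This gives $\mathcal D_\psi(z)\ge\|z-y\|^2/(2L_1)$.

Applying this to the functions $f_i$ of the specified workers proves (ii). For (i), the map $\lambda(\cdot)$ is $M_g/\upsilon$-Lipschitz on the ball. Hence $\nabla H=\frac1n\nabla g(\cdot)\lambda(\cdot)$ is $(M_g^2/\upsilon+D_\Lambda L_g)/n$-Lipschitz there, which gives $\alpha$. Outside the ball, $\|\lambda(y)-\lambda^\star\|\le2D_\Lambda$, which completes the bound on $\Gamma$. ∎

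## Appendix III. Proof of Lemma 2

Let $0=l_0<l_1<\cdots$ be the indices used by worker $i$. Let $\theta_{(a)}$ be its iterate after update $a$, and put $\tilde\theta_a=\theta_{(a)}-\theta_i^\star$.

By A4, a price is applied and the resulting iterate reaches the buffer within $B_i$ iterations. Hence $b_i^l=\theta_{(a')}$ for some $a'$ with $l-B_i\le l_{a'}<l$. Taking $l=l_a$ shows that $l_a-l_{a-1}\le B_i$.

Put $W_a=S_{l_a}-S_{l_{a-1}}\le l_a(l_a-l_{a-1})$. The numerator of update $a$ has $L_2$ norm at most $(G+P)W_a$. Optimality of $\theta_i^\star$ gives $\langle\nabla f_i(x)+p^\star,x-\theta_i^\star\rangle\ge\mu\|x-\theta_i^\star\|^2$ on $\mathcal C_i$. Using nonexpansiveness of the projection and expanding the square, we obtain
$$\begin{aligned}
\frac{\mu S_{l_a}}2\mathbb E\|\tilde\theta_a\|^2\le{}&\frac{\mu S_{l_{a-1}}}2\mathbb E\|\tilde\theta_{a-1}\|^2-\sum_{l_{a-1}<l\le l_a}l\,\mathbb E\langle p_l-p^\star,\tilde\theta_{a-1}\rangle\\
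&+\frac{(G+P)^2B_i(l_a-l_{a-1})}\mu .
\end{aligned}\tag{10}$$
The same bound on the numerator gives
$$\mathbb E\|\theta_{(a)}-\theta_{(a-1)}\|\le\frac{2(G+P)(l_a-l_{a-1})}{\mu l_a}.$$

Let $l_{a-1}<l\le l_a$. If $l\ge2B_i$, summing these increments from $a'+1$ to $a-1$ yields
$$\mathbb E\|\theta_{(a-1)}-b_i^l\|\le\frac{4(G+P)B_i}{\mu l}.$$
If $l<2B_i$, the diameter bound gives the same inequality. Replacing $\theta_{(a-1)}$ by $b_i^l$ in the inner product in (10) therefore costs at most $8P(G+P)B_i/\mu$ per index $l$.

Now sum (10) up to the last update $a$ made by time $t$, for which $t-B_i\le l_a\le t$. Adding the inner products with $l_a<l\le t$ costs at most $4PGB_it/\mu$. Replacing $S_{l_a}$ by $S_t$ on the left costs at most $2G^2B_it/\mu$. The lemma follows from
$$(G+P)^2+8P(G+P)+4PG+2G^2\le9(G+P)^2 . \qquad∎$$

## Appendix IV. Proof of Lemma 3

Write $x^\circ=x_i(p)$. For every step size $\epsilon>0$ we have $x^\circ=\mathcal P_{\mathcal C_i}[x^\circ-\epsilon(\nabla f_i(x^\circ)+p)]$. When we subtract this identity from a gradient step, the price cancels. The mean squared errors $E_k$ in step 1 thus satisfy
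$$E_k\le\Big(1-\frac2k\Big)E_{k-1}+\frac{4G^2}{\mu^2k^2}.$$
Induction gives $E_k\le4G^2/(\mu^2k)$, which is the first claim.

Condition on $A=a$, and ignore the cap on the Poisson counts for now. Put $N_q=\lceil N/q^2\rceil$, $J_q=\lceil a/q^2\rceil$ and $W=\prod_qw_q$. Let $\zeta_q$ be the true gradient at query $q$.

An exact projected gradient step of size $\mu/L^2$ is Lipschitz with constant $\sqrt{1-\kappa^{-2}}\le\varrho:=1-\frac1{2\kappa^2}$. The final point $x$ therefore satisfies, on every sample path,
$$\|x-x^\circ\|\le\varrho^a\|u-x^\circ\|+\frac1{\mu\kappa^2}\sum_{q=1}^a\varrho^{q-1}\|v_q-\zeta_q\|. \tag{11}$$

Let $\mathcal G$ be the $\sigma$-field generated by $u$ and the pairs $(y_q,v_q)$. The frequencies and the Poisson samples do not affect the path, so the weights are independent given $\mathcal G$. Since $\sum_qJ_q\le3a$, Lemma 5 gives
$$\mathbb E[W\mid\mathcal G]=\prod_q\bar w_q,\qquad\mathbb E[W^2\mid\mathcal G]\le e^{42da}.$$

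*Bias.* Each $\bar w_q$ is nonnegative and has mean one given $u$ and the earlier queries. Their product is therefore the density of a probability measure on $\mathcal G$. Denote its expectation by $\tilde{\mathbb E}$. Under this measure $u$ keeps its law, and Lemma 5 gives
$$\tilde{\mathbb E}\|v_q-\zeta_q\|\le12Gq^2\sqrt{d/(Na)} .$$
Moreover, $\mathbb E[u+W(x-u)]=\tilde{\mathbb E}x$. We insert $\varrho^a\le\kappa/\sqrt a$ and $\sum_qq^2\varrho^{q-1}\le16\kappa^6$ into (11) to get
$$\|\tilde{\mathbb E}x-x^\circ\|\le\big(2\kappa+192\sqrt d\,\kappa^4\big)\frac\sigma{\sqrt a}. \tag{12}$$

*Second moment.* Since $J_q/N_q\le2a^2/N$, Lemma 5 gives $\|v_q-\zeta_q\|_{L_2}\le2\sqrt d\,aG/\sqrt N$ under the original measure. By (11), $\|x-u\|_{L_2}\le6\sqrt d\,a^2\sigma$. Hence
$$\mathbb E\|W(x-u)\|^2\le36\,da^4e^{42da}\sigma^2\le36\,e^{47da}\sigma^2 . \tag{13}$$

*The cap.* The total count is Poisson with mean at most $3N$. It exceeds $7N$ with probability at most $e^{3N(e-1)-7N}\le e^{-N}$. By Cauchy–Schwarz, (13) and $da\le N/100$, imposing the cap changes the mean by at most $6\sigma e^{-N/4}\le C\sigma/\sqrt a$. It does not increase the second moment in (13).

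*The random level.* The level is independent of $u$, and the factor $2^a$ in $\xi$ cancels $\Pr(A=a)$ in the mean. The bias bound thus follows from (12) and the estimate for the cap. Finally,
$$\mathbb E\|\mathbb 1(A=a)\xi\|^2\le2^a\cdot36\,e^{47da}\sigma^2\le36\,e^{48da}\sigma^2 .$$
Together with the first claim, this gives the second-moment bound. ∎

## Appendix V. Proof of Lemma 4

The job sizes and ranks are determined by the schedule. Given $p_r$, the vectors $\hat x_i$ are independent. We condition on $p_r$, label the workers by rank, and put
$$\sigma_j=\frac G{\mu\sqrt{1+N_j}},\qquad\beta_j=\min\{\log(ej),1+N_j\}.$$
The server's rule gives $\beta_j\le201d\max\{a_j,1\}$ and $e^{48da_j}\le\sqrt j$.

If $a_j=0$, no correction is used, and $\|\hat x_j-x_j(p_r)\|_{L_2}\le C\sigma_j$ by the first claim of Lemma 3 or by the diameter bound. If $a_j\ge1$, the rest of Lemma 3 applies. In both cases,
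$$\|\mathbb E\hat x_j-x_j(p_r)\|\le\frac{Cd\kappa^4\sigma_j}{\sqrt{\beta_j}},\qquad\mathbb E\|\hat x_j-\mathbb E\hat x_j\|^2\le C\sigma_j^2\sqrt j .$$
Averaging the first bound shows that $\hat X_r$ has bias at most $Cd\kappa^4\rho(\mathbf N)$.

The sequence $\sigma_j/\sqrt{\log(ej)}$ is non-increasing, and its sum is at most $n\rho(\mathbf N)$. Hence $\sigma_j\le n\rho(\mathbf N)\sqrt{\log(ej)}/j$. By independence,
$$\mathbb E\|\hat X_r-\mathbb E\hat X_r\|^2\le\frac C{n^2}\sum_j\sigma_j^2\sqrt j\le C\rho(\mathbf N)^2\sum_{j\ge1}\frac{\log(ej)}{j^{3/2}}\le C\rho(\mathbf N)^2 .$$
Both bounds are uniform in $p_r$, and the lemma follows. ∎
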